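# The Price of a Guaranteed Error in Value-of-Information Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Value of Information* (VoI) censoring, each of $N$ agents withholds its measurements until they would move the shared posterior by more than $V^*$ in Kullback–Leibler divergence. This paper studies what error such a rule can guarantee, and how many broadcasts any protocol needs for the same guarantee. Measurements are i.i.d. from a regular $d$-dimensional exponential family with a conjugate prior, and relays are not counted. The error bound $N^2V^*$ stated by Mu, Chowdhary and How is shown to fail in general. If the VoI test is repeated until no agent is informative, the exact worst-case error over these models is $f(Nf^{-1}(V^*))$, where $f(a)=-a-\log(1-a)$ for $a<1$ and $f=\infty$ otherwise. Tuned to a small error $\varepsilon$, the repeated test makes $(1+O(\varepsilon^{1/4}))\frac{N^2d}{2\varepsilon}\log T$ expected broadcasts in $T\to\infty$ steps. No protocol whose error is almost surely at most $\varepsilon$ saves more than a factor of 7. As $N,d\to\infty$ and $\varepsilon\to0$, the best possible saving tends to exactly $9/4$. If the error may exceed $\varepsilon$ with a small probability $\delta$, the optimal cost has order $(N/\varepsilon)\min\{d+\log(1/\delta),Nd\}\log T$.

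**Key words:** Censoring, Bayesian Parameter Estimation, Communication Lower Bounds, Log-Concavity

## 1 INTRODUCTION

Sensing agents that estimate a common parameter can save energy by staying silent when their data would change little. The VoI based Distributed Sensing (VoIDS) algorithm of Mu, Chowdhary and How [1] does this with a local test. Each agent buffers its measurements and broadcasts them once their effect on the shared posterior exceeds a threshold $V^*$. Theorem 5 of [1] states that the expected divergence from the centralized posterior is then at most $N^2V^*$. (All references to [1] are to the open-access manuscript.)

Such a statement is attractive because it turns silence into a guarantee about data that the network has never seen. It is also expensive, since the threshold must shrink like $1/N^2$. This paper asks what the true guarantee is, and whether a different protocol could provide it more cheaply.

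### 1.1 Related Work on Censoring and Distributed Tracking

Censoring by a divergence threshold appears in [2], and it is extended to filtering in [3]. Optimal event-triggered sampling of a single process under mean-square error is studied in [4,5]. Fellouris [6] obtains asymptotically efficient decentralized estimators at low communication rates. These works do not bound from below the cost of a guarantee that involves many agents.

Dividing an error budget among local filters is an established technique for data streams [7,8]. For counting on adversarial inputs, Huang, Yi and Zhang [9] show that allowing a failure probability can save a factor $\sqrt N$. Random walks are tracked to a relative error in [10,11]. The bounds below concern i.i.d. data and an accuracy at the scale of the posterior. They apply to synchronous protocols, in which silence is free and informative.

The function $f$ comes from the theory of self-concordance. Bubeck and Eldan [12] prove a sharp third-moment inequality for log-concave variables, which implies Lemma 1 below for linear log-likelihoods. A buffer has a concave log-likelihood, and we treat this case with the crossing method of reliability theory [13]. Lemma 5 adapts the rectangle property of communication protocols [14].

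### 1.2 Motivation and Contribution

All results on sensing algorithms use the i.i.d. exponential-family model of Section 2. Costs count originated broadcasts, per unit of $\log T$ as $T\to\infty$, and the target error $\varepsilon$ is below an absolute constant. Write

$$R_0=\frac{N^2d}{2\varepsilon}.$$

We first find the guarantee. For $N\ge2$, the expected error of VoIDS has no bound in terms of $N$ and $V^*$ alone. Repeating the test within each step gives an algorithm, R-VoIDS, whose worst-case error we compute exactly. That error is finite only when $V^*$ is below a critical value close to $1/(2N^2)$ for large $N$.

We then find the price. R-VoIDS costs about $R_0$, and every protocol with an almost sure guarantee costs at least $R_0/7$. For large $N$ and $d$ and small $\varepsilon$, the optimal cost approaches $\frac49R_0$, and a staggered algorithm, S-VoIDS, attains this limit. For all small failure probabilities $\delta$, we determine the optimal cost up to absolute constants. Censoring improves on a fixed schedule by more than a constant factor only if $\log(1/\delta)$ is much larger than $Nd$.

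Section 2 gives the model, and Section 3 develops the properties of VoI. Section 4 analyzes R-VoIDS. Section 5 proves the lower bounds, Section 6 presents S-VoIDS, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Bayesian Inference

We identify a measurement with its sufficient statistic $x\in\mathbb R^d$. Its law is $\exp\{\theta\cdot x-A(\theta)\}h(dx)$. The family is minimal, and its natural parameter space $\Theta$ is open. The conjugate densities, with respect to Lebesgue measure on $\Theta$, are

$$p_{\omega,\nu}(\theta)\propto\exp\{\theta\cdot\omega-\nu A(\theta)\}.$$

They are proper when $\nu>0$ and $\omega/\nu$ is interior to the convex hull of the support of $h$ [15]. We write $D$ for Kullback–Leibler divergence.

**Assumption 1** The prior $p_{\omega_0,\nu_0}$ satisfies this condition. Each agent takes one measurement per step, and all measurements are i.i.d. with parameter $\theta_0$.

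The centralized posterior at step $t$ is $p_t=p_{\omega_0+S_t,\nu_0+Nt}$, where $S_t$ is the sum of all measurements so far.

Invertible affine changes of $x$ preserve all divergences. In asymptotic arguments we therefore take the measurements to have mean $0$ and covariance $I$. The letters $c,C,\varepsilon_0,\delta_0,d_0$ denote positive absolute constants. Terms $o(1)$ and $O(1)$ refer to large time with all other quantities fixed.

### 2.2 Distributed Inference

**Definition 1** In a *protocol*, the measurements of each step are followed by finitely many rounds. In each round, any agent may broadcast a message of unlimited length to all agents. Its action depends on its own measurements, the transcript so far, and a random seed $U$ independent of the data. The shared posterior $q_t$ is any distribution determined by $U$ and the transcript through step $t$. The error is $e[t]=D(q_t\|p_t)$.

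Let $M_T$ count the pairs $(i,t)$ with $t\le T$ such that agent $i$ broadcasts in step $t$. The *cost* of a protocol is

$$R=\limsup_{T\to\infty}\frac{\mathbb EM_T}{\log T}.$$

**Definition 2** $R^*(\varepsilon,\delta)$ is the infimum of $R$ over protocols with $\mathbb P(e[t]>\varepsilon)\le\delta$ for all sufficiently large $t$.

The protocols in this infimum may depend on $\theta_0$. Our algorithms do not use $\theta_0$.

In VoIDS, $q_t=p_{\omega,\nu}$ incorporates all measurements broadcast so far. A buffer of $n$ measurements with sum $s$ has VoI

$$D(p_{\omega,\nu}\,\|\,p_{\omega+s,\nu+n}).\tag{1}$$

Once per step, each agent compares (1) with $V^*$. If (1) is larger, the agent broadcasts and clears its buffer, and $(s,n)$ is added to $(\omega,\nu)$.

## 3 VALUE OF INFORMATION METRIC

### 3.1 Pooling Several Buffers

Let $f(a)=-a-\log(1-a)$ on $[0,1)$, and let $f(a)=\infty$ for $a\ge1$. Call $r(V)=f^{-1}(V)\in[0,1)$ the *radius* of $V$. The ratio $f(a)/a^2$ increases strictly from $1/2$ on $(0,1)$, and $r(V)^2=2V(1+O(\sqrt V))$ as $V\to0$.

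For a density $p$ and a $p$-integrable log-likelihood $Y$, define

$$K_Y(w)=\log\mathbb E_p\,e^{w(Y-\mathbb E_pY)}.$$

The divergence from $p$ to the posterior proportional to $pe^Y$ is $K_Y(1)$. For a buffer, $Y=\theta\cdot s-nA(\theta)$ is concave and $p_{\omega,\nu}$ is log-concave.

**Lemma 1** Let $p$ be log-concave and let $Y$ be concave and $p$-integrable, with $K_Y(1)=f(a)<\infty$. Then $K_Y(w)\le f(wa)$ for all $w\ge1$.

**Proof** We may assume $w>1$ and $0<wa<1$. Put $Z=Y-\mathbb E_pY$. Marginals of log-concave functions are log-concave [16], so $z\mapsto\mathbb P(Z\ge z)$ is log-concave. Hence

$$g(u)=\sup\{z:\mathbb P(Z\ge z)\ge e^{-u}\}$$

is concave and nondecreasing on $(0,\infty)$. We may realize $Z$ as $g(E)$, with $E$ a standard exponential variable.

Let $Z'=a(E-1)$. Then $\log\mathbb Ee^{wZ'}=f(wa)$, $\mathbb EZ=\mathbb EZ'$ and $\mathbb Ee^Z=\mathbb Ee^{Z'}$. By concavity and equality of means, $\{u:g(u)\ge a(u-1)\}$ is a nonempty interval. Let its endpoints be $0\le u_1\le u_2\le\infty$, and put $z_j=a(u_j-1)$. According as $E$ lies below, inside or above this interval,

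$$Z\le Z'\le z_1,\qquad z_1\le Z'\le Z\le z_2,\qquad z_2\le Z\le Z'.\tag{2}$$

If $u_1=u_2$, equality of means gives $Z=Z'$. If $u_2=\infty$, take $h_0(z)=e^z-e^{z_1}z$. By (2), $h_0(Z)\ge h_0(Z')$, strictly unless $Z=Z'$. The two expectations agree, so again $Z=Z'$ a.s.

Otherwise choose $\alpha,\beta$ so that $h_1(z)=e^{wz}-\alpha e^z-\beta z$ has zero derivative at $z_1$ and $z_2$. Since $h_1'$ is a convex function of $e^z$, the function $h_1$ decreases on $[z_1,z_2]$ and increases on either side. Now (2) gives $h_1(Z)\le h_1(Z')$. Taking expectations yields $\mathbb Ee^{wZ}\le\mathbb Ee^{wZ'}$. ∎

**Theorem 1** Let $p$ be log-concave. Let $Y_1,\dots,Y_N$ be concave, $p$-integrable log-likelihoods with finite VoI $V_i=K_{Y_i}(1)$. Then the VoI of their sum is at most $f\big(\sum_ir(V_i)\big)$.

**Proof** Terms with $V_i=0$ are constant and can be dropped. For positive weights $\alpha_i$ summing to one, Hölder's inequality gives

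$$K_{\sum_iY_i}(1)\le\sum_i\alpha_iK_{Y_i}(1/\alpha_i).\tag{3}$$

Take $\alpha_i$ proportional to $r(V_i)$ and apply Lemma 1. ∎

### 3.2 Large Samples

Describe a buffer by $z=(s-n\omega/\nu)/\sqrt\nu$ and $y=n/\nu\ge0$. Define

$$G(z,y)=\frac{|z|^2}{2(1+y)}+\frac d2\big(y-\log(1+y)\big)\le\frac12\big(|z|+y\sqrt d\big)^2.\tag{4}$$

**Lemma 2** As $\nu\to\infty$ and $\omega/\nu\to0$, the VoI (1) converges to $G(z,y)$ uniformly on bounded sets. Uniformly for bounded $v$, VoI $\le v$ implies $G\le v+o(1)$, and VoI $\ge v$ implies $G\ge v-o(1)$.

**Proof** The mode $\hat\theta$ of $p_{\omega,\nu}$ solves $\nabla A(\hat\theta)=\omega/\nu$ and tends to $\theta_0$. The variable $u=\sqrt\nu(\theta-\hat\theta)$ has density proportional to $e^{-A_\nu(u)}$, where

$$A_\nu(u)=\nu\big[A(\theta)-A(\hat\theta)-\nabla A(\hat\theta)\cdot(\theta-\hat\theta)\big].$$

The log-likelihood of the buffer is $z\cdot u-yA_\nu(u)$ plus a constant.

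The convex functions $A_\nu$ tend to $|u|^2/2$ locally uniformly. For each $b>0$ they therefore eventually exceed $b|u|$ on $|u|\ge4b$. Dominated convergence shows that $u$ is asymptotically standard Gaussian and gives the limit $G$.

The VoI is convex in $(z,y)$ and vanishes at the origin, and $G$ has bounded sublevel sets. The two implications follow. ∎

**Lemma 3** Let $p,p'$ be the centralized posteriors at step $t$ for totals $S,S'$ of norm $O(t^{2/3})$. If some $q$ has $D(q\|p)\le\varepsilon$ and $D(q\|p')\le\varepsilon$, then $|S-S'|^2\le(8\varepsilon+o(1))Nt$.

**Proof** Let $\bar p$ be the posterior for the total $(S+S')/2$. The ratio $\bar p^2/(pp')$ is constant, so

$$D(q\|p)+D(q\|p')=2D(q\|\bar p)+D(\bar p\|p)+D(\bar p\|p').$$

The last two terms thus sum to at most $2\varepsilon$. By Lemma 2 with $y=0$, each equals $|S-S'|^2/(8Nt)+o(1)$. ∎

## 4 Repeated VoI based Distributed Sensing (R-VoIDS)

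A broadcast changes the shared posterior, and with it the VoI of every other buffer. R-VoIDS therefore repeats the test. An empty buffer has zero VoI, so each agent broadcasts at most once per step.

**Algorithm 1** R-VoIDS, step $t$

1. Each agent adds its new measurement to its buffer.
2. **while** some buffer has VoI greater than $V^*$ **do**
3. &emsp;All such agents broadcast and clear their buffers.
4. &emsp;All agents update $(\omega,\nu)$ and recompute their VoI.
5. **end while**

### 4.1 Worst-Case Error

**Theorem 2** Let $N\ge2$ and $V^*>0$, and consider models satisfying Assumption 1.

(i) For VoIDS with Bernoulli$(1/2)$ measurements, the supremum of $\mathbb Ee[1]$ over Beta priors is infinite.

(ii) R-VoIDS satisfies $e[t]\le f(Nr(V^*))$ at every step and for every data sequence.

(iii) For each $t$, the supremum of $\mathbb Ee[t]$ for R-VoIDS over one-dimensional families, priors and $\theta_0$ equals $f(Nr(V^*))$. This exceeds $N^2V^*$, and it is infinite exactly when $V^*\ge f(1/N)$.

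**Proof** (i) Use the prior Beta$(b^3,b)$ with $b\to0$, and let $\psi$ be the digamma function. The VoI of a zero is at most $\psi(b+b^3)-\psi(b)=O(b)$. The VoI of a one is

$$\log\frac{b^3}{b+b^3}+\psi(b+b^3)-\psi(b^3)\sim b^{-3}.$$

With probability $2^{-N}$, only the last agent observes a one. For small $b$, only that agent then broadcasts, and

$$e[1]=D\big(\mathrm{Beta}(1+b^3,b)\,\|\,\mathrm{Beta}(1+b^3,b+N-1)\big)\sim\frac{N-1}{b}.$$

(ii) When the loop ends, every buffer has VoI at most $V^*$ relative to $q_t$. Apply Theorem 1.

(iii) Fix $0<a<r(V^*)$ and put $b=t/a$. For $J>b$, take the family on $\{-J,0,1\}$ with

$$A(\theta)=\log\big(e^{-J\theta}+1+e^{\theta-J}\big),\qquad(\omega_0,\nu_0)=(-b,1).$$

Relative to the prior, a buffer of $j$ ones has VoI

$$\log\frac{Z_j}{Z_0}-j\,\mathbb E_{\rm prior}\big(\theta-A(\theta)\big),\qquad Z_j=\int e^{(j-b)\theta-(1+j)A(\theta)}d\theta.$$

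As $J\to\infty$, the function $e^{-A}\le\min(1,e^{J\theta})$ tends a.e. to the indicator of $\theta>0$. Dominated convergence gives $\mathbb E_{\rm prior}\theta\to1/b$, $\mathbb E_{\rm prior}A\to0$, and $Z_j\to1/(b-j)$ for $j<b$. For $j\ge b$, Fatou's lemma gives $Z_j\to\infty$. Hence the VoI tends to $f(j/b)$.

For $j\le t$ this limit is below $V^*$. If all measurements are ones and $J$ is large, nobody broadcasts through step $t$, and $e[t]\to f(Nt/b)=f(Na)$. For fixed $J$, the probability of these data tends to one as $\theta_0\to\infty$. Finally let $a\uparrow r(V^*)$. The last sentence of (iii) follows from the properties of $f$. ∎

**Remark 1** For R-VoIDS, the bound $N^2V^*$ does hold pathwise for the two likelihoods used in the experiments of [1]. For a Gaussian mean, $K_Y(w)=G(wz,wy)$ exactly. For a Poisson rate with shared posterior Gamma$(\alpha,\beta)$,

$$K_Y''(w)=s^2\Big(\psi'(\alpha+ws)-\frac1{\alpha+ws}\Big)+\frac{(s\beta-n\alpha)^2}{(\alpha+ws)(\beta+wn)^2}.$$

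In both cases $K_Y''$ is nonincreasing, so $K_Y(N)\le N^2K_Y(1)$. Now use (3) with equal weights.

### 4.2 Communication Cost

Let $W_i(u)$ be the sum of the first $u$ measurements of agent $i$. Let $\mathcal G_t$ be the event that, through step $t$, every $W_i(u)$ has norm at most $t^{2/3}$ and every measurement has norm at most $t^{1/3}$. All moments are finite, so $\mathbb P(\mathcal G_t^c)=O(t^{-4})$.

Put $F_t=\sum_i\max_{u\le t}|W_i(u)|^2$. Doob's inequality gives $\mathbb EF_t\le4Ndt$. For a buffer of length $n$ at step $t$, define

$$\Delta=\frac n{Nt}\sqrt{d+F_t/t}.$$

**Lemma 4** Consider an algorithm that broadcasts whole buffers and adds them to $(\omega,\nu)$. Suppose that $\ell\le1/2$ and that, for large $t$, on $\mathcal G_t$, all buffers have length at most $\ell t$ throughout step $t$. For a sufficiently large $t_0$, call a broadcast at step $t$ *regular* if $t\ge t_0$ and $\mathcal G_t$ holds.

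(a) The expected number of other broadcasts is finite.

(b) For $t\ge t_0$, on $\mathcal G_t$, throughout step $t$,
$$(1-\ell)Nt\le\nu\le Nt+\nu_0,\qquad\omega/\nu=o(1),\qquad|z-s/\sqrt\nu|+y\sqrt d\le C\Delta.$$

(c) With sums over regular broadcasts through step $T$,
$$(1-4\ell)d\log T-O(1)\le\mathbb E\sum\frac{|s|^2}{Nt}\le d\log T+O(1),$$
$$\mathbb E\sum\Delta^2\le9\ell d\log T+O(1).$$

**Proof** Part (a) holds because $\mathbb P(\mathcal G_t^c)$ is summable. Part (b) follows from the bound on buffer lengths, from $|\omega|\le|\omega_0|+\sqrt{NF_t}$, and from $|z-s/\sqrt\nu|=n|\omega|/\nu^{3/2}$.

For (c), fix an agent and let $b_t$ be the mean squared norm of its buffer sum at the end of step $t$. The next measurement is independent of the past, so

$$\mathbb E\big[|s|^2;\text{ broadcast at }t\big]=d+b_{t-1}-b_t.$$

Doob's inequality for the last $\lfloor\ell t\rfloor$ measurements, taken in reverse order, gives $0\le b_t\le4d\ell t+O(1)$. Here Cauchy–Schwarz bounds the contribution of $\mathcal G_t^c$. Divide the displayed identity by $Nt$, sum by parts in $t$, and sum over agents. By Cauchy–Schwarz again, irregular broadcasts contribute $O(1)$. This proves the first estimate.

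Every step $u$ covered by a regular broadcast at $t$ satisfies $u\le t\le2u$. Hence

$$\Delta^2\le\frac\ell{N^2}\sum_{u\text{ in the buffer}}\Big(\frac du+\frac{F_{2u}}{u^2}\Big).$$

Each measurement is broadcast at most once, and the second estimate follows. ∎

**Theorem 3** Let Assumption 1 hold and $\varepsilon\le\varepsilon_0$. With $V^*=f(r(\varepsilon)/N)$, R-VoIDS always has $e[t]\le\varepsilon$, and its cost satisfies $|R/R_0-1|\le C\varepsilon^{1/4}$.

**Proof** The error bound is Theorem 2(ii). Put $\rho=r(\varepsilon)/N$, and note that $V^*\le\varepsilon/N^2$.

We first show that, for large $t$, on $\mathcal G_t$, the shared posterior $q=q_{t-1}$ has $\nu\ge t^{3/4}$. Suppose this fails along a sequence of steps and data, and fix $\eta>0$. By the proof of Lemma 2, $p_{t-1}$ gives mass at least $1-\eta$ to a ball $B$ of radius $O(t^{-1/2})$ whose center tends to $\theta_0$. Near $\theta_0$, the Hessian of $\log q$ is $O(t^{3/4})$. Thus

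$$q(\theta+v)+q(\theta-v)\ge(2-o(1))\,q(\theta)\qquad\text{for }\theta\in B,\ |v|=O(t^{-1/2}).$$

Using any fixed number of disjoint translates of $B$ shows that $q(B)\to0$. Therefore $e[t-1]\ge\log(1/\eta)-\log2-o(1)$. For small $\eta$ this contradicts $e[t-1]\le\varepsilon$.

It follows that $\omega/\nu=O(t^{-1/12})$, so Lemma 2 applies. Every buffer left at the end of step $t-1$ has $G\le V^*+o(1)$, and hence $y\le C\sqrt\varepsilon/N$. Thus Lemma 4 applies with $\ell=C\sqrt\varepsilon$.

At a regular broadcast the VoI exceeds $V^*\ge\rho^2/2$, so (4) gives $|z|+y\sqrt d\ge\rho-o(1)$. At the end of the preceding step, the same agent had $|z|\le\sqrt{2V^*(1+y)}+o(1)\le\rho(1+C\sqrt\varepsilon)$. Its buffer sum has since changed by at most $t^{1/3}$. By Lemma 4(b), after enlarging $t_0$,

$$\Big|\frac{|s|}{\sqrt{Nt}}-\rho\Big|\le C(\Delta+\rho\sqrt\varepsilon).$$

Apply the triangle inequality for the norm $(\mathbb E\sum(\cdot)^2)^{1/2}$ over regular broadcasts. Parts (a) and (c) of Lemma 4 give $|\rho^2R/d-1|\le C\varepsilon^{1/4}$. Finally, $\rho^2=2\varepsilon N^{-2}(1+O(\sqrt\varepsilon))$. ∎

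## 5 Lower Bounds for Arbitrary Protocols

Fix $0<\lambda\le1/2$ and consider the window $(t_-,t]$, where $t_-=\lceil(1-\lambda)t\rceil$. Let $B_t$ be the number of agents that broadcast in it. Summing over disjoint windows gives

$$R\ge\frac{1-\lambda}\lambda\liminf_{t\to\infty}\mathbb EB_t.\tag{5}$$

Let $\tau_i$ be the last step of the window in which agent $i$ broadcasts, with $\tau_i=t_-$ if there is none. Call its measurements in $(\tau_i,t]$ its *hidden block*. Let $\mathcal H$ be generated by $U$, the $\tau_i$, and the measurements of each agent $i$ through step $\tau_i$.

Let $\beta_{i,u}$ be the conditional probability that $i$ is silent in $(u,t]$, given $U$, all data of the other agents, and its own data through step $u$. Put $\beta_i=\beta_{i,\tau_i}$.

**Lemma 5** The transcript through step $t$ is $\mathcal H$-measurable. Given $\mathcal H$, the hidden blocks are independent, and block $i$ has its original law conditioned on a set of probability $\beta_i$.

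**Proof** Fix steps $u_1,\dots,u_N\in[t_-,t]$, and run the protocol with each agent $i$ muted after $u_i$. The resulting transcript $\pi$ depends only on $U$ and on each agent's data through $u_i$. Let $E_i$ be the set of continuations of agent $i$'s data for which, on hearing $\pi$, it would choose silence throughout $(u_i,t]$.

By induction over rounds, the real run has $\tau_i=u_i$ for all $i$ exactly when two conditions hold. Each $i$ with $u_i>t_-$ must broadcast at $u_i$ in $\pi$, and each continuation must lie in $E_i$. The real transcript is then $\pi$. The condition on the continuations is a product condition, which gives independence.

On this event, replacing only continuation $i$ keeps agent $i$ silent exactly when the replacement lies in $E_i$. Thus $E_i$ has probability $\beta_{i,u_i}$. ∎

### 5.1 Almost Sure Guarantees

**Theorem 4** Let Assumption 1 hold and $\varepsilon\le1/200$. For all $N$ and $d$,

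$$R^*(\varepsilon,0)\ge\max\Big\{\frac17,\ \frac49-Cd^{-1/3}\Big\}R_0.$$

**Proof** Let $\Phi$ be the distribution function of the norm of a standard Gaussian vector in $\mathbb R^d$. Let $Q=\Phi^{-1}$, extended by zero to negative arguments. We first prove that, for every $\eta>0$,

$$\limsup_{t\to\infty}\ \mathbb E\sum_i\sqrt{1-\tau_i/t}\;Q(\beta_i-\eta)\le\sqrt{2\varepsilon N}.\tag{6}$$

Agents with $\beta_i\le\eta$ or $t-\tau_i<\sqrt t$ contribute $o(1)$. Condition on $\mathcal H$ and on the hidden blocks of these agents. With probability $1-o(1)$, the sum of all revealed measurements has norm at most $Nt^{2/3}$.

For each remaining agent, intersect the conditional support of its hidden sum with the centered ball of radius $t^{2/3}$. Let $\mathcal K_i$ be the convex hull of this intersection. By Lemma 5, an unconditioned sum of $t-\tau_i$ measurements lies in $\mathcal K_i$ with probability at least $\beta_i-o(1)$. The central limit theorem holds uniformly over convex sets [17]. So for large $t$, $\mathcal K_i$ has measure at least $\beta_i-\eta$ under $\mathcal N(0,(t-\tau_i)I)$.

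Write $\operatorname{vr}$ for the radius of the ball with the same volume as a set. Centered balls maximize Gaussian measure at fixed volume, so

$$\operatorname{vr}(\mathcal K_i)\ge\sqrt{t-\tau_i}\;Q(\beta_i-\eta).$$

The hidden sums are independent, $q_t$ is fixed, and $e[t]\le\varepsilon$ a.s. Lemma 3 therefore bounds the diameter of the Minkowski sum of the truncated supports, and hence that of $\sum_i\mathcal K_i$. The Brunn–Minkowski and isodiametric inequalities [18] are the first two steps in

$$\sum_i\operatorname{vr}(\mathcal K_i)\le\operatorname{vr}\Big(\sum_i\mathcal K_i\Big)\le\frac12\operatorname{diam}\Big(\sum_i\mathcal K_i\Big)\le\sqrt{(2\varepsilon+o(1))Nt}.$$

The summands in (6) are bounded by $Q(1-\eta)$, so (6) follows.

*The constant $1/7$.* The function $\varphi(\beta)=\beta Q(\beta)$ is nondecreasing and convex. Indeed, its derivative at $\beta=\Phi(x)$ is $x+\Phi(x)/\Phi'(x)$, which increases because $\Phi$ is log-concave.

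Also $Q(0.7)\ge\sqrt d$. For $d=1$ this holds because $\Phi(1)<0.69$. For $d\ge2$, the variable $\chi_d^2$ has a log-concave density, so it exceeds its mean with probability at least $1/e$ [19].

Take $\lambda=2\varepsilon/(0.49Nd)$, and keep only the terms of (6) with $\tau_i=t_-$. We have

$$\mathbb E[Q(\beta_i-\eta);\tau_i=t_-]=\mathbb E[\beta_{i,t_-}Q(\beta_{i,t_-}-\eta)]\ge\mathbb E\varphi(\beta_{i,t_-}-\eta).$$

Jensen's inequality gives

$$\varphi(1-\mathbb EB_t/N-\eta)\le0.7\sqrt d+o(1)\le\varphi(0.7)+o(1).$$

Letting $\eta\to0$ yields $\liminf\mathbb EB_t\ge0.3N$. Since $\lambda<0.021$, (5) gives $R\ge0.147(1-\lambda)R_0\ge R_0/7$.

*The constant $4/9$.* We may assume that $d$ is large. Take $\eta=d^{-1/3}$ and $\lambda=9\varepsilon/(2Nd)$. Chebyshev's inequality for $\chi_d^2$ gives $Q(\eta)\ge(1-C\eta)\sqrt d$. With $x_i=(t-\tau_i)/(\lambda t)\in[0,1]$, (6) gives

$$\mathbb E\sum_i\sqrt{x_i}\;\mathbf 1\{\beta_i\ge2\eta\}\le\Big(\frac23+C\eta\Big)N+o(1).$$

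Let $c_u$ be the expected number of broadcasts at step $u$. Whether $i$ broadcasts at $u$ is determined by the variables on which $\beta_{i,u}$ is conditioned. Splitting according to the value of $\tau_i$ gives

$$\sum_i\mathbb P(\beta_i<2\eta)\le2\eta\Big(N+\sum_{t_-<u\le t}c_u\Big),$$

$$\mathbb E\sum_i(1-\sqrt{x_i})\le\sum_{t_-<u\le t}c_u\Big(1-\sqrt{\frac{t-u}{\lambda t}}\Big)+o(1).$$

Adding the last three inequalities yields

$$\Big(\frac13-C\eta\Big)N\le\sum_{t_-<u\le t}c_u\Big(1+2\eta-\sqrt{\frac{t-u}{\lambda t}}\Big)+o(1).$$

Divide by $t$ and sum over $t\le T$. As $u\to\infty$, the coefficient of $c_u$ is at most

$$\int_0^1\frac{\lambda(1+2\eta-\sqrt x)}{1-\lambda x}\,dx+o(1)\le\frac\lambda{1-\lambda}\Big(\frac13+2\eta\Big)+o(1).$$

Since $\lambda\le\eta$, we obtain $R\ge(1-C\eta)N/\lambda=(1-C\eta)\frac49R_0$. ∎

### 5.2 Guarantees with a Failure Probability

When failures are allowed, supports no longer suffice. The next lemma shows that conditioning each summand on an event of probability at least $1/2$ cannot remove the Gaussian tail of a sum, down to probability $e^{-kd}$.

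**Lemma 6** Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. Let $\xi_1,\dots,\xi_k$ be independent with laws at most $2\gamma$, and let $(\xi_i')$ be an independent copy. There is an absolute $c_0>0$ such that, for $0<\delta\le\delta_0$,

$$\mathbb P\Big(\Big|\sum_i(\xi_i-\xi_i')\Big|^2>c_0k\min\{d+\log(1/\delta),kd\}\Big)\ge5\delta.$$

**Proof** Put $Y_i=\xi_i-\xi_i'$, $Y=\sum_iY_i$, $\Psi_i(v)=\log\mathbb Ee^{v\cdot Y_i}$ and $\Psi=\sum_i\Psi_i$. Each $Y_i$ is symmetric, with law at most $4\mathcal N(0,2I)$. Hence

$$e^{\Psi_i(v)}=1+\mathbb E[\cosh(v\cdot Y_i)-1]\le1+4(e^{|v|^2}-1)\le e^{4|v|^2}.\tag{7}$$

Each coordinate of $\xi_i$ has density at most $\sqrt{2/\pi}$, and so has variance at least $\pi/24>1/8$. Thus $\mathbb E|Y|^2\ge kd/4$, while (7) gives $\mathbb E|Y|^4\le Ck^2d^2$. By the Paley–Zygmund inequality,

$$\mathbb P(|Y|^2>kd/8)\ge c.\tag{8}$$

For the far tail, couple $Y_i$ with a standard Gaussian $g_0$ as follows. With probability $1/2$ set $g_0=\xi_i$. Otherwise draw $g_0$ independently from $2\gamma-\operatorname{law}(\xi_i)$. Then $\mathbb E[g_0\cdot Y_i]\ge d/16$.

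For $0<a\le1$, put $b=a/32$ and $g=bg_0+\sqrt{1-b^2}\,g_1$, with $g_1$ an independent standard Gaussian. The mutual information satisfies $I(g;Y_i)\le I(g;g_0)\le b^2d$. The Donsker–Varadhan inequality, applied conditionally on $g$, gives

$$\mathbb E\Psi_i(ag)\ge a\,\mathbb E[g\cdot Y_i]-I(g;Y_i)\ge2^{-10}a^2d.$$

The left side involves only the standard Gaussian law of $g$, so we may sum over $i$. Since $\mathbb E[d+|g|^4/d]\le4d$, some fixed vector $g$ satisfies

$$\Psi(ag)\ge2^{-12}ka^2(d+|g|^4/d).$$

Put $v=ag$ and $L=ka^2d$. Comparison with (7) yields

$$\Psi(v)\ge2^{-12}L,\qquad k|v|^2\le2^{14}L,\qquad\Psi(2v)\le2^{18}L.$$

Paley–Zygmund for $e^{v\cdot Y}$ gives $\mathbb P(v\cdot Y>\Psi(v)-\log2)\ge\frac14e^{-\Psi(2v)}$. Therefore

$$\mathbb P(|Y|^2>2^{-40}kL)\ge e^{-2^{19}L}\qquad\text{for }2^{13}\le L\le kd.\tag{9}$$

Take $L=\min\{kd,2^{-20}\log(1/\delta)\}$, and take $\delta_0\le1/25$ so small that $5\delta_0$ is below the bound in (8). If $L<2^{13}d$, the lemma follows from (8). Otherwise it follows from (9), whose right side is at least $\sqrt\delta\ge5\delta$. ∎

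**Theorem 5** Let Assumption 1 hold, $\varepsilon\le\varepsilon_0$ and $0\le\delta\le\delta_0$. Put $H=\min\{d+\log(1/\delta),Nd\}$. Then

$$c\,\frac{NH}\varepsilon\le R^*(\varepsilon,\delta)\le C\,\frac{NH}\varepsilon.$$

The upper bound is attained by R-VoIDS or by a fixed schedule.

**Proof** Theorems 3 and 4 cover $\delta=0$, so let $\delta>0$.

*Lower bound.* Take $\lambda=40\varepsilon/(c_0H)\le1/2$. Suppose that $\mathbb EB_t\le N/8$ for infinitely many $t$. Call agent $i$ *quiet* if $\tau_i=t_-$ and $\beta_i\ge1/2$. We have

$$\mathbb P(\tau_i=t_-,\ \beta_i<1/2)=\mathbb E[\beta_{i,t_-};\beta_{i,t_-}<1/2]\le\mathbb E[1-\beta_{i,t_-}]=\mathbb P(\tau_i>t_-).$$

The expected number of agents that are not quiet is thus at most $N/4$. With probability at least $1/2$, at least $N/2$ agents are quiet.

Resample the hidden blocks of the quiet agents given $\mathcal H$. The new data have the original law and produce the same $q_t$. Let $S_t'$ be their total.

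By Lemma 5, the law of a quiet agent's hidden sum is at most twice its unconditioned law. After division by $\sqrt{t-t_-}$, any sequence of such laws is tight, and its limit points are at most $2\gamma$. The event in Lemma 6 is open, so that lemma applies with $5\delta-o(1)$, uniformly over these laws. Consequently, with probability at least $5\delta/2-o(1)$,

$$|S_t-S_t'|^2>(t-t_-)\,c_0\,\frac N2\cdot\frac H2=(10-o(1))\varepsilon Nt.$$

Both totals have norm at most $Nt^{2/3}$ with probability $1-o(1)$. When both events occur, Lemma 3 shows that one of the two runs has error above $\varepsilon$. This gives $2\delta\ge5\delta/2-o(1)$, a contradiction. Now (5) gives $R\ge N/(16\lambda)$.

*Upper bound.* R-VoIDS costs at most $CN^2d/\varepsilon$. For the other bound, put $L=\log(1/\delta)$ and $\lambda=\varepsilon/(3(d+L))$. Let all agents broadcast their buffers at the steps $\lceil(1+\lambda)^j\rceil$. This costs $N/\log(1+\lambda)\le CN(d+L)/\varepsilon$.

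The union of the buffers has $y\le\lambda+o(1)$. Along any subsequence on which $y$ converges, its $z$ converges in law to $\mathcal N(0,y(1+y)I)$. By Lemma 2, $e[t]$ converges in law to a variable bounded by $\lambda(\chi_d^2+d)/2$. This bound is at most $2\varepsilon/3$ unless $\chi_d^2>2d+4L$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, that event has probability at most $(2/e)^{d/2}\delta<\delta$. ∎

## 6 Staggered VoI based Distributed Sensing (S-VoIDS)

### 6.1 Staggered Sensing Algorithm

The proof of Theorem 4 shows where R-VoIDS is wasteful. An agent that has just broadcast needs little of the error budget, so its share can be lent to agents with older buffers. Theorem 1 permits this as long as the radii sum to at most $r(\varepsilon)$. Set

$$\eta=d^{-1/5},\qquad\sigma=\frac23+\frac1N+\eta,\qquad\lambda=\frac{r(\varepsilon)^2}{\sigma^2Nd}.$$

**Algorithm 2** S-VoIDS, step $t$

1. Each agent adds its new measurement to its buffer.
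2. Agent $i$ computes $\lambda^{-1}\log t+i/N$ and its fractional part $x_i[t]$.
3. If the integer part has increased since step $t-1$, agent $i$ broadcasts and clears its buffer, and $(\omega,\nu)$ is updated.
4. Set $r_i[t]=\sqrt{\lambda d/N}\,\big(\sqrt{x_i[t]}+\eta\big)$.
5. Run the loop of Algorithm 1 with threshold $f(r_i[t])$ for agent $i$.

**Theorem 6** Let Assumption 1 hold, $\varepsilon\le\varepsilon_0$ and $d\ge d_0$. Then S-VoIDS always has $e[t]\le\varepsilon$, and

$$R\le\Big(\frac49+C\big(d^{-1/5}+N^{-1}+\sqrt\varepsilon\big)\Big)R_0.$$

**Proof** The phases $x_i[t]$ are equally spaced modulo one. Thus $\sum_i\sqrt{x_i[t]}\le\sum_{j=1}^N\sqrt{j/N}\le2N/3+1$. Hence $\sum_ir_i[t]\le r(\varepsilon)$, and Theorem 1 gives the error bound.

Line 3 produces at most $(N/\lambda)\log T+O(1)$ broadcasts. For large $t$, buffers have length at most $2\lambda t$, so Lemma 4 applies with $\ell=2\lambda$. We take $d_0$ so large that $\lambda<\eta/20$.

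Consider a regular broadcast made in line 5. Its buffer has length $n\le\lambda x_i[t]\,t$. By (4) and Lemmas 2 and 4(b),

$$|s|/\sqrt\nu\ge r_i[t]-C\Delta-o(1).$$

By Lemma 4(c), the expected number of such broadcasts with $C\Delta\ge\frac\eta3\sqrt{\lambda d/N}$ is at most $CN\eta^{-2}\log T+O(1)$. Every other one satisfies $|s|\ge\sqrt{\lambda dt}\,(\sqrt{x_i[t]}+\eta/2)$. If the agent's previous broadcast was at step $u=t-n$, this implies

$$n\le2\lambda u,\qquad|s|^2-dn\ge\eta^2\lambda du/4.\tag{10}$$

Condition on the history through a broadcast at step $u$, and let $W(n)$ be the sum of that agent's next $n$ measurements. Then $|W(n)|^2-dn$ is a martingale with variance $2dn^2+O(n)$. By Kolmogorov's maximal inequality, (10) occurs with probability at most

$$\frac{128}{\eta^4d}+o(1)=128\eta+o(1).$$

Combining the three kinds of broadcast gives

$$\mathbb EM_T\le\Big(\frac N\lambda+\frac{CN}{\eta^2}\Big)\log T+129\eta\,\mathbb EM_T+O(1).$$

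Finally, $\lambda/\eta^2\le C\eta$ and $N/\lambda=\sigma^2(1+O(\sqrt\varepsilon))R_0$. ∎

Theorems 3, 4 and 6 together give the limiting constant.

**Corollary 1** As $N,d\to\infty$ and $\varepsilon\to0$, uniformly over models satisfying Assumption 1, $R^*(\varepsilon,0)/R_0\to4/9$. In the same limit, the ratio of the cost of R-VoIDS, tuned as in Theorem 3, to the optimal cost tends to $9/4$.

### 6.2 Comparison of Performance

Table 1 collects the costs for small $\varepsilon$ and $\delta$.

**Table 1** Performance summary

| Algorithm | Guarantee $e[t]\le\varepsilon$ | Cost $R$ |
|---|---|---|
| R-VoIDS | always | $(1+O(\varepsilon^{1/4}))R_0$ |
| S-VoIDS, $d\ge d_0$ | always | $(\frac49+O(d^{-1/5}+N^{-1}+\sqrt\varepsilon))R_0$ |
| Any protocol | a.s., for large $t$ | at least $\max\{\frac17,\frac49-Cd^{-1/3}\}R_0$ |
| Fixed schedule | probability $\ge1-\delta$, for large $t$ | at most $CN(d+\log\frac1\delta)/\varepsilon$ |
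| Any protocol | probability $\ge1-\delta$, for large $t$ | at least $cN\min\{d+\log\frac1\delta,Nd\}/\varepsilon$ |

Table 2 evaluates Theorem 2(iii) for $N=100$, the network size simulated in [1]. The critical threshold is $f(1/100)\approx5.03\times10^{-5}$.

**Table 2** Worst-case error of R-VoIDS over all models, $N=100$

| $V^*$ | $N^2V^*$ | $f(Nr(V^*))$ |
|---|---|---|
| $10^{-6}$ | 0.01 | 0.011 |
| $10^{-5}$ | 0.1 | 0.145 |
| $5\times10^{-5}$ | 0.5 | 4.71 |
| $10^{-4}$ | 1 | $\infty$ |

The examples that approach these values use extreme families and priors at a fixed step. They do not show that a given model has large error in the long run.

## 7 CONCLUSION

For i.i.d. data from a regular exponential family with a conjugate prior, a repeated VoI test gives a pathwise error guarantee, and its sharp model-independent form is $f(Nf^{-1}(V^*))$. For small $\varepsilon$, the cost of order $N^2d/\varepsilon$ cannot be avoided by any protocol with an almost sure guarantee. Long messages, interaction and coding through silence save at most a factor of 7. In the limit of many agents, many parameters and small error, the best saving is $9/4$, and staggered thresholds achieve it. The exact constant for fixed $N$ and $d$ is not determined here, nor is the optimal cost when relays are charged.
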